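\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=75pt]{geometry}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defin}[theo]{Definition}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{main}{Main theorem}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Oo}{\mathcal{O}}

\title[Generic transitivity without brackets]{A bracket-free proof of generic transitivity for couples of Hamiltonians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Mandorino. Let $H_1$ be a Hamiltonian on a connected symplectic manifold $N$ of dimension $2d$, whose critical points lie in countably many $C^2$ submanifolds of codimension greater than $d$. For $H_2\in C^k(N)$ outside a rectifiable set of positive codimension, the two Hamiltonian flows act transitively on $N$, and positive times suffice if $N$ is compact.

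The proof counts parameters in a system of linear equations for $dH_2$, and uses no Lie brackets or higher jets. It needs only $H_1\in C^3$ and $k\ge2$, in place of $H_1\in C^{4d+1}$ and $k\ge 4d$.
\end{abstract}

\maketitle

\tableofcontents

Manifolds are finite dimensional and second countable, and have no boundary. Those called $M$ or $N$ are also smooth and connected.

\section{Introduction}

This paper is about the points that can be joined by switching between the flows of two Hamiltonians $H_1,H_2$ on a symplectic manifold $(N,\omega)$ of dimension $2d\ge 2$. Mandorino \cite{Man13} showed that generically any two points can be joined, a Hamiltonian counterpart of Lobry's theorem on couples of vector fields \cite{Lob72}. Our aim is a simpler proof of his result.

For $H_1,H_2$ of class $C^2$ and $z\in N$, consider all the points
\[
\phi^{t_r}_{H_{i_r}}\circ\dots\circ\phi^{t_1}_{H_{i_1}}(z),\qquad r\ge1,\quad i_1,\dots,i_r\in\{1,2\},
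\]
that are defined, where $\phi^t_H$ is the local flow of $H$. With arbitrary real times they form the \emph{orbit} $\Oo_{H_1,H_2}(z)$. With positive times only, or negative times only, they form the \emph{reachable sets} $\Oo^+_{H_1,H_2}(z)$ and $\Oo^-_{H_1,H_2}(z)$.

As in \cite{Man13}, we fix $H_1$ and let $H_2$ vary in $C^k(N)$, with the topology of $C^k$ convergence on compact sets. The size of the exceptional set is measured by Bernard's notion of rectifiability \cite{Ber10}, which is defined in Section \ref{sect:count}.

\begin{main}[Time-unoriented case]
Suppose that $H_1\in C^3(N)$ satisfies Assumption \ref{ass:H1} below, and that $2\le k\le\infty$. Then the complement in $C^k(N)$ of
\[
\{H_2\in C^k(N):\Oo_{H_1,H_2}(z)=N\text{ for all }z\in N\}
\]
is meager and rectifiable of codimension $2$.
\end{main}

\begin{main}[Time-oriented case]
Suppose in addition that $N$ is compact. Then the complement in $C^k(N)$ of
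\[
\{H_2\in C^k(N):\Oo^+_{H_1,H_2}(z)=N\text{ for all }z\in N\}
\]
is meager and rectifiable of codimension $2$.
\end{main}

These statements contain the two main theorems of \cite{Man13}, where $H_1\in C^{4d+1}$, $k\ge4d$, and the codimension obtained is at least $1$. We prove them in Section \ref{sect:aut}. Section \ref{sect:per}, which they do not depend on, treats time-dependent Hamiltonians. There any $H_1$ of class $C^3$ is allowed.
\medbreak

The proof in \cite{Man13}, the only earlier one we know, goes through iterated Lie brackets. They are computed in a Hamiltonian flow-box, and the jets at which they fail to span are compared with matrices of non-maximal rank. These jets are avoided by the refined Thom theorem of \cite{BerMan12}. The conclusion then comes from the Rashevski--Chow, Krener and Orbit theorems, and from results on non-wandering vector fields.

We use none of these tools. Instead of differentiating $H_2$ many times at one point, we differentiate it once at many points. Write $\phi^t=\phi^t_{H_1}$, and pull the vector field of $H_2$ back to $z$ from the points $\phi^{\tau}(z),\dots,\phi^{n\tau}(z)$. If the resulting vectors span $T_zN$, an explicit composition of flows is a submersion. If they do not, some $v\ne0$ is $\omega$-orthogonal to all of them, which means that
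\begin{equation}\label{eq:idea}
dH_2(D_z\phi^{j\tau}v)=0,\qquad j=1,\dots,n.
\end{equation}
When the $n$ points are distinct, these are $n$ independent linear equations for $H_2$. They depend on only $4d+1$ parameters, namely $(\tau,z,v)$, and we may take $n$ as large as we like without using more derivatives. So a generic $H_2$ solves none of these systems. The same count of equations against parameters handles the critical points of $H_1$. Everything is proved below from standard facts of calculus, the invariance of $\omega$ under Hamiltonian flows, and the invariance of the Fredholm index under perturbations of finite rank.
\medbreak

The separate ideas have a history. The failure of \eqref{eq:idea} for all $v\neq0$ says that the delay map $(H_2\circ\phi^{j\tau})_{j}$ is an immersion at $z$. Our count is the one behind the delay embedding theorems of Aeyels \cite{Aey81}, Takens \cite{Tak81} and Sauer, Yorke and Casdagli \cite{SYC91}. That the symplectic form exchanges observability and controllability is known from the work of van der Schaft \cite{vdS82}. Vector fields transported by flows replace brackets in Sussmann's Orbit Theorem \cite{Sus73}, and are a basic tool in discrete-time control \cite{JakSon90}. The use of an invariant volume to pass to positive times goes back to Lobry \cite{Lob74}; see also \cite[Chapter 8]{AgrSac04}. Lemma \ref{lemma:count} is an explicit affine version of the Fredholm projection argument used in \cite{BerMan12}, and the non-tangency condition behind Proposition \ref{prop:exit} is taken from \cite{Man13}. Our contribution is to observe that the delay count can replace the whole analysis of brackets and jets.
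\medbreak

It remains to state the hypothesis on $H_1$, which is that of \cite{Man13}.

\begin{ass}\label{ass:H1}
Countably many $C^2$ submanifolds of $N$, each of codimension at least $d+1$, cover the critical set $N_0=\{z\in N:d_zH_1=0\}$.
\end{ass}

\section{Notation and preliminaries}

\subsection{A local and a global criterion for transitivity}
\label{sect:criteria}

Let $X_1,X_2$ be $C^1$ vector fields on a manifold $M$, with local flows $\phi^t$ and $\psi^t$. We define $\Oo(x)$ and $\Oo^\pm(x)$ from these flows as in the introduction. Given $x\in M$, $\tau\ne0$ and $n\ge1$ such that $\phi^{n\tau}(x)$ is defined, set
\begin{equation}\label{eq:Y}
Y_j=(D_x\phi^{j\tau})^{-1}X_2\big(\phi^{j\tau}(x)\big)\in T_xM,\qquad j=1,\dots,n.
\end{equation}

\begin{lemma}\label{lemma:local}
Suppose that $X_1(x),Y_1,\dots,Y_n$ span $T_xM$. Then $\Oo^+(x)$ has non-empty interior if $\tau>0$, and $\Oo^-(x)$ has non-empty interior if $\tau<0$.
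\end{lemma}

\begin{proof}
The map
\[
(s_0,\dots,s_n)\longmapsto(\psi^{s_n}\circ\phi^\tau)\circ\dots\circ(\psi^{s_1}\circ\phi^\tau)\circ\phi^{s_0}(x)
\]
is defined and $C^1$ near $0$. Its partial derivatives at $0$ are the images of $X_1(x),Y_1,\dots,Y_n$ under the isomorphism $D_x\phi^{n\tau}$. It is therefore a submersion, hence an open map, on an open ball around $0$. The points of this ball whose coordinates all have the sign of $\tau$ form a non-empty open set, whose image lies in the reachable set in question.
\end{proof}

\begin{lemma}\label{lemma:global}
Suppose that $\Oo^+(x)$ and $\Oo^-(x)$ have non-empty interior for every $x\in M$.
\begin{itemize}
\item[(i)] We have $\Oo(x)=M$ for every $x$.
\item[(ii)] If $M$ is compact and both flows preserve a volume form, then $\Oo^+(x)=M$ for every $x$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Every orbit has an interior point. This point is sent to any other point of the orbit by a composition of flows, which is a local homeomorphism and preserves orbits. So the orbits are open. They partition the connected space $M$, so there is only one.

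(ii) Let $A$ be the interior of $\Oo^+(x)$, and let $f$ be $\phi^t$ or $\psi^t$ with $t>0$. Then $f(A)\subseteq A$, so $f(\bar A)\subseteq\bar A$. These two compact sets have the same volume. Hence the open set $A\setminus f(\bar A)$ has volume zero and is empty, which gives $f(\bar A)=\bar A$. Thus $\bar A$ is invariant in both directions of time, and $\bar A=M$ by (i). For any $y\in M$, the dense set $A$ contains a point $w$ of $\Oo^-(y)$, and then $y\in\Oo^+(w)\subseteq\Oo^+(x)$.
\end{proof}

\subsection{Rectifiable sets. Counting equations and parameters}
\label{sect:count}

The next definition comes from \cite{Ber10}, with the terminology of \cite{Man13}.

\begin{defin}
Let $B$ be a Banach space. A \emph{Lipschitz graph of codimension $c\ge0$} in $B$ is a subset of the graph of a Lipschitz map $E\to G$, where $B=E\oplus G$, $E$ is closed and $\dim G=c$.

A subset of $B$ is \emph{rectifiable of codimension $c$} if it is a countable union of sets $\Phi(A)$ of the following kind: $\Phi$ is a $C^1$ Fredholm map, of some index $i$, from an open subset of a separable Banach space to $B$, and $A$ is a Lipschitz graph of codimension $c+i$ in its domain.

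A subset of a Fr\'echet space is \emph{rectifiable of codimension $c$} if it is a countable union of sets, each of which is sent to a rectifiable set of codimension $c$ in a Banach space by some continuous linear map with dense range.
\end{defin}

Every set is a Lipschitz graph of codimension $0$. So any subset of the image of a map $\Phi$ of index $-c$ is rectifiable of codimension $c$, and this is the only case we need. Adding a dummy variable to $\Phi$ shows that codimension $c+1$ implies codimension $c$.

We call a set \emph{$c$-small} if it is meager and rectifiable of codimension $c$. Subsets and countable unions of $c$-small sets are $c$-small. (For $c\geq1$ meagerness is automatic by \cite{Ber10}, but we shall check it directly.)

\begin{lemma}\label{lemma:count}
Let $P$ be a $C^1$ manifold of dimension $m$, let $n>m$, and let $2\le k\le\infty$. Let $v_1,\dots,v_n\colon P\to TM$ and $b\colon P\to\R^n$ be $C^1$ maps. Suppose that for every $p\in P$ the linear map
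\[
L_p\colon C^k(M)\to\R^n,\qquad L_pH=\big(dH(v_1(p)),\dots,dH(v_n(p))\big)
\]
is onto. Then $Z=\{H\in C^k(M):L_pH=b(p)\text{ for some }p\in P\}$ is $(n-m)$-small.
\end{lemma}

\begin{proof}
By second countability, we may replace $P$ by a small neighborhood of a given point $p_0$. So we assume that $P$ is open in $\R^m$, that all the $v_j(p)$ are based in one relatively compact open set $U\subseteq M$, and that all the $L_p$ are invertible on one $n$-dimensional subspace $G\subseteq C^k(M)$.

If $M$ is compact and $k$ is finite, let $B=C^k(M)$. Otherwise let $B$ be the completion of $\{H|_U:H\in C^k(M)\}$ in the $C^2$ norm on $U$ given by a Riemannian metric on $M$. In both cases $B$ is a separable Banach space, the natural map $\pi\colon C^k(M)\to B$ is continuous with dense range, and $L_p$ is defined on $B$ by the same formula. In particular $\pi$ is injective on $G$, and we regard $G$ as a subspace of $B$.

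The map $(p,H)\mapsto L_pH$ is $C^1$ on $P\times B$. Indeed, in coordinates $dH(v)=\sum_a\partial_aH(x)v^a$, and the evaluation $(x,f)\mapsto f(x)$ is $C^1$ when $f$ is measured in the $C^1$ norm: its partial derivatives $d_xf$ and $\delta_x$ are continuous, the latter by the mean value inequality. Hence
\[
\gamma\colon P\times B\to G,\qquad\gamma(p,H)=(L_p|_G)^{-1}\big(b(p)-L_pH\big)
\]
is $C^1$. For $u\in G$ we have
\begin{equation}\label{eq:solve}
L_p(H+u)=b(p)\iff u=\gamma(p,H).
\end{equation}
Write $B=E\oplus G$ with $E=\ker L_{p_0}$. By \eqref{eq:solve}, the set $\pi(Z)$ lies in the image of
\[
\Phi\colon P\times E\to B,\qquad\Phi(p,e)=e+\gamma(p,e).
\]
Up to an operator of finite rank, the differential of $\Phi$ is $(\dot p,\dot e)\mapsto\dot e$, whose kernel has dimension $m$ and whose range has codimension $n$. So $\Phi$ is Fredholm of index $m-n$, and $Z$ is rectifiable of codimension $n-m$.

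Finally, $P$ is a countable union of compact sets $Q$, and the part of $Z$ obtained from $p\in Q$ is closed. It has empty interior: by \eqref{eq:solve}, for fixed $H$ the $u\in G$ with $H+u\in Z$ form a $C^1$ image of $P$, which has measure zero in $G$ since $m<n$. So $Z$ is meager.
\end{proof}

\section{The autonomous case}
\label{sect:aut}

We apply Section \ref{sect:criteria} to $M=N$ and $X_i=X_{H_i}$, where $\omega(X_H,\cdot)=dH$. Thus $\phi^t$ and $\psi^t$ are the flows of $H_1$ and $H_2$. Fix $2\le k\le\infty$. The two main theorems can be stated together as follows.

\begin{theo}\label{theo:aut}
Let $H_1\in C^3(N)$ satisfy Assumption \ref{ass:H1}. For $H_2$ outside a $2$-small subset of $C^k(N)$, we have $\Oo(z)=N$ for all $z$ and, if $N$ is compact, $\Oo^+(z)=N$ for all $z$.
\end{theo}

We deduce it from two applications of Lemma \ref{lemma:count}, one away from $N_0$ and one along $N_0$.

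\begin{lemma}\label{lemma:regular}
Let $H_1\in C^3(N)$. For $H_2$ outside a $2$-small subset of $C^k(N)$, the sets $\Oo^+(z)$ and $\Oo^-(z)$ have non-empty interior for all $z\notin N_0$.
\end{lemma}

\begin{prop}\label{prop:exit}
Let $H_1$ satisfy Assumption \ref{ass:H1}. For $H_2$ outside a $2$-small subset of $C^k(N)$, the set $\{t:\psi^t(z)\in N_0\}$ is at most countable for all $z\in N$.
\end{prop}

\begin{proof}[{\bf Proof of Theorem \ref{theo:aut}}]
Take $H_2$ outside the union of these two $2$-small sets, and let $z\in N$. Proposition \ref{prop:exit} gives $t>0$ with $\psi^t(z)\notin N_0$. The set $\Oo^+(z)$ contains $\Oo^+(\psi^t(z))$, which has non-empty interior by Lemma \ref{lemma:regular}. Choosing $t<0$ gives the same for $\Oo^-(z)$. Both flows preserve $\omega^d$, so Lemma \ref{lemma:global} gives both conclusions.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lemma:regular}}]
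Put $n=4d+3$. Let $P$ be the set of $(\tau,v)\in\R\times TN$ such that $v\ne0$ and, $z$ being the base point of $v$, the points $\phi^\tau(z),\dots,\phi^{n\tau}(z)$ are defined and pairwise distinct. This set is open, so it is a manifold of dimension $4d+1$. The flow of $H_1$ is $C^2$, so the maps
\[
v_j(\tau,v)=D_z\phi^{j\tau}v,\qquad j=1,\dots,n,
\]
are $C^1$ on $P$. Their values are non-zero vectors at distinct points. Using bump functions, we can therefore prescribe the $n$ numbers $dH(v_j)$ arbitrarily. Lemma \ref{lemma:count}, with $b=0$, gives a $2$-small set $Z$.

Let $H_2\notin Z$ and $z\notin N_0$. Since $X_1(z)\neq0$, the curve $t\mapsto\phi^t(z)$ is injective near $0$. For small $\tau\ne0$ of either sign, we thus have $(\tau,v)\in P$ for all non-zero $v\in T_zN$. As $\phi^{j\tau}$ preserves $\omega$, the vectors \eqref{eq:Y} at $z$ satisfy
\[
\omega(Y_j,v)=\omega\big(X_2(\phi^{j\tau}(z)),D_z\phi^{j\tau}v\big)=dH_2\big(v_j(\tau,v)\big).
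\]
These $n$ numbers are not all zero, because $H_2\notin Z$. So no non-zero vector is $\omega$-orthogonal to all the $Y_j$. Hence the $Y_j$ span $T_zN$, and Lemma \ref{lemma:local} applies with both signs of $\tau$.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{prop:exit}}]
Each submanifold in Assumption \ref{ass:H1} is locally defined by at least $d+1$ independent equations, of which we keep $d+1$. Thus $N_0$ is covered by countably many sets $S=g^{-1}(0)$, where $g=(g_1,\dots,g_{d+1})$ is a $C^2$ submersion on an open subset of $N$. It is enough to prove the statement with one such $S$ in place of $N_0$.

The manifold $S$ has dimension $d-1$, and the $d+1$ vector fields $X_{g_j}$ are $C^1$ and linearly independent at each of its points. Lemma \ref{lemma:count}, with $P=S$, $v_j=X_{g_j}|_S$ and $b=0$, gives a $2$-small set $Z$. For $H_2\notin Z$, the numbers
\[
dg_j(X_2)=\omega(X_{g_j},X_2)=-dH_2(X_{g_j}),\qquad j=1,\dots,d+1,
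\]
never vanish simultaneously on $S$. So $t\mapsto g(\psi^t(z))$ has non-zero derivative whenever $\psi^t(z)\in S$. Such times are isolated from one another, hence at most countable.
\end{proof}

\section{The non-autonomous case}
\label{sect:per}

Now let $M$ be $N\times\R$ or $N\times\T$, where $\T=\R/\Z$, and let $H_1,H_2$ be functions on $M$. Orbits and reachable sets are taken in $M$, for the vector fields
\[
X_i(z,t)=\big(X_{H_i(\cdot,t)}(z),1\big),\qquad i=1,2.
\]
The results of \cite[Section 4]{Man13} for this setting assume $H_1\in C^{4d+2}$, $k\ge4d+1$ and an analogue of Assumption \ref{ass:H1}. Our argument needs no such analogue, because $X_1$ has no zeros.

\begin{theo}\label{theo:per}
Let $H_1\in C^3(M)$, $2\le k\le\infty$, and let $c\ge1$ be any integer. For $H_2$ outside a $c$-small subset of $C^k(M)$, we have $\Oo(x)=M$ for all $x\in M$ and, if $M=N\times\T$ with $N$ compact, $\Oo^+(x)=M$ for all $x\in M$.
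\end{theo}

\begin{proof}
Both flows preserve $\omega^d\wedge dt$, so this follows from Lemma \ref{lemma:global} and the next lemma.
\end{proof}

\begin{lemma}
Let $H_1$, $k$ and $c$ be as in Theorem \ref{theo:per}. For $H_2$ outside a $c$-small subset of $C^k(M)$, the sets $\Oo^+(x)$ and $\Oo^-(x)$ have non-empty interior for all $x\in M$.
\end{lemma}

\begin{proof}
Let $V_x\subseteq T_xM$ be the hyperplane $\ker dt$, which is tangent to the factor $N$ and carries the form $\omega$. The map $D_x\phi^s$ sends $V_x$ symplectically onto $V_{\phi^s(x)}$, and sends $X_1(x)$ to $X_1(\phi^s(x))$.

Put $n=4d+2+c$. Let $P$ be the set of $(\tau,v)$, with $x\in M$ and $v\in V_x\setminus\{0\}$, such that $\phi^\tau(x),\dots,\phi^{n\tau}(x)$ are defined and pairwise distinct. It is a manifold of dimension $4d+2$. As before, the $v_j(\tau,v)=D_x\phi^{j\tau}v$ are $C^1$ on $P$ and are non-zero vectors at distinct points. Lemma \ref{lemma:count}, with $b=\big(dH_1(v_j)\big)_{j}$, gives a $c$-small set $Z$.

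Let $H_2\notin Z$ and $x\in M$, and take $\tau\ne0$ small, of either sign. Since $X_1(x)\ne0$, we have $(\tau,v)\in P$ for all non-zero $v\in V_x$. The vectors
\[
Y_j-X_1(x)=(D_x\phi^{j\tau})^{-1}(X_2-X_1)\big(\phi^{j\tau}(x)\big)
\]
lie in $V_x$, and the numbers
\[
\omega\big(Y_j-X_1(x),v\big)=d(H_2-H_1)\big(v_j(\tau,v)\big),\qquad j=1,\dots,n,
\]
are not all zero. So these vectors span $V_x$. Together with $X_1(x)\notin V_x$ they span $T_xM$, and Lemma \ref{lemma:local} applies with both signs of $\tau$.
\end{proof}

\end{document}
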